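# Optimal Exact Designs for Regression on Lie Groups of Large Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact designs for the linear model spanned by the first $D$ Laplace eigenfunctions of a compact connected Lie group, when the sample size is $n\sim\rho D$. For groups of large dimension and models of high resolution, we determine the best efficiency under each of Kiefer's criteria $\Phi_p$, $-1\le p<1$, among designs whose information matrices obey a slowly growing norm bound. It equals the value of the criterion at the Marchenko–Pastur law. In particular, the best $A$-efficiency tends to $1-1/\rho$ and the best $D$-efficiency to $\mathrm e^{-1}(1-1/\rho)^{1-\rho}$. One sequence of designs attains all these limits, and every asymptotically $D$-optimal sequence in the class has a Marchenko–Pastur spectrum. With no restriction on the designs, the smallest possible norm of the information matrix tends to $(1+\rho^{-1/2})^2$.

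## 1. Introduction

Series estimators built from Laplace eigenfunctions are a standard tool when the predictors are directions, rotations or unitary matrices. Optimal approximate designs for such models on spheres were found by Dette, Melas and Pepelyshev (2005) and Dette et al. (2019). Chakraborty, Dette and Kroll (2024) treated all compact connected Lie groups. They proved that the Haar measure is optimal for the criteria of Kiefer (1974), and that equal-weight quadrature rules of sufficient strength are exact designs with the same information matrix.

By Bondarenko, Radchenko and Viazovska (2013) and Gariboldi and Gigante (2021), such rules exist once the sample size $n$ exceeds a large multiple of the number $D$ of parameters. The multiple depends on the manifold, and on spheres it must grow exponentially with the dimension (Yudin, 1997). An experimenter who can afford $2D$ or $10D$ observations therefore needs to know how efficient the best design of that size is.

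General rounding theorems give lower bounds. In every linear model there are exact designs with $A$-efficiency at least $(n-D+1)/n$, and exact designs with $D$-efficiency at least $n^{-1}(n!/(n-D)!)^{1/D}$; see Singh and Xie (2020), Nikolov, Singh and Tantipongpipat (2022) and Lau, Wang and Zhou (2024). These guarantees use nothing about the model. A continuous design region with a transitive symmetry group might be expected to allow much better designs, and on the circle it does: $n=D$ equidistant points are fully efficient.

The closest results in the opposite direction are due to Huang (2026a, 2026b), who bounds the density of stable sampling sets for functions whose spectrum lies in a ball of $\mathbb R^m$. For condition number $\varkappa$, his Fourier linear program yields a lower bound on the oversampling ratio which cannot exceed $4\varkappa/(\varkappa-1)^2$, and a second argument yields $1+\exp(-75m^2\sqrt\varkappa)$. He also finds the exponential growth rate of the ratio in a range of condition numbers exponentially close to one. These bounds do not determine optimal efficiencies at a fixed ratio $n/D$.

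This paper has two aims. First, we prove upper bounds for the efficiency which, in large dimension, meet the general guarantees for the $A$- and $D$-criteria. The bounds allow arbitrary points and weights, subject to a bound on the largest eigenvalue of the information matrix. Secondly, we show that one sequence of exact designs attains the bounds for all $-1\le p<1$ simultaneously. The limiting spectrum is the Marchenko–Pastur law. Nordio, Chiasserini and Viterbo (2008) obtained this law for *random* sampling of multivariate trigonometric polynomials. Here it appears as the solution of the optimization problem.

The restriction on the largest eigenvalue is needed in our proof of Theorem 3.1, and we do not know whether it can be removed. Theorem 3.2 holds for all designs.

Section 2 introduces the model. Section 3 contains the main theorems and derives them from a resolvent inequality, which is proved in Section 4. Section 5 gives examples. The passage from the group to a flat torus is carried out in Appendix A.

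## 2. Exact designs for linear regression on Lie groups

Let $G$ be a compact connected Lie group of dimension $m$ with a bi-invariant metric. For $\lambda>0$, let $\boldsymbol\phi=(\phi_1,\dots,\phi_D)^\top$ be a basis of eigenfunctions of $-\Delta_G$ for the eigenvalues at most $\lambda$, orthonormal for the Haar probability measure $\mu_G$. We consider the model $\mathbf E[Y\mid g]=\boldsymbol\phi^\top(g)\boldsymbol c$ with independent observations of equal variance.

A *design* is a probability measure $\mu=\sum_j w_j\delta_{g_j}$ with finite support. It is *exact of size $n$* if all weights are multiples of $1/n$. Its information matrix is
$$M(\mu)=\int_G\boldsymbol\phi\boldsymbol\phi^*\,d\mu .$$
We have $M(\mu_G)=I$. The addition formula $|\boldsymbol\phi(g)|^2=D$ gives $\operatorname{tr}M(\mu)=D$ for every design. The $\Phi_p$-efficiency of $\mu$ relative to $\mu_G$ is
$$\operatorname{eff}_p(\mu)=\big(D^{-1}\operatorname{tr}M(\mu)^p\big)^{1/p},\qquad \operatorname{eff}_0(\mu)=\det M(\mu)^{1/D},$$
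with value zero if $p\le0$ and $M(\mu)$ is singular. We write $\nu_\mu$ for the empirical distribution of the eigenvalues of $M(\mu)$, $\|\cdot\|$ for the operator norm, and $\preceq$ for the Loewner order.

For $\rho\ge1$, the Marchenko–Pastur law $\mathrm{MP}_\rho$ has density
$$\frac{\rho}{2\pi x}\sqrt{(x_+-x)(x-x_-)}\quad\text{on }[x_-,x_+],\qquad x_\pm=(1\pm\rho^{-1/2})^2 .$$
Let $E_p(\rho)=(\int x^p\,d\mathrm{MP}_\rho)^{1/p}$, with the geometric mean for $p=0$. We use the following standard facts (Marchenko and Pastur, 1967; Bai and Silverstein, 2010). First,
$$E_{-1}(\rho)=1-\frac1\rho,\qquad E_0(\rho)=\exp\int_0^1\log\Big(1-\frac s\rho\Big)ds=\frac1{\mathrm e}\Big(1-\frac1\rho\Big)^{1-\rho}.$$
Secondly, for $z>0$ put $\psi_z(x)=x/(x+z)$. Then $q_\rho(z)=\int\psi_z\,d\mathrm{MP}_\rho$ is the unique zero in $[0,1]$ of the decreasing function
$$q\mapsto(1-q)(1-q/\rho)-zq. \tag{2.1}$$

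## 3. Asymptotically $\Phi_p$-optimal exact designs

In Section 4.1 we attach a threshold $\lambda^*(G)$ to each group with its metric. A sequence of models $(G_k,\lambda_k)$ is *admissible* if $m_k=\dim G_k\to\infty$ and $\lambda_k\ge\lambda^*(G_k)$. The numbers of parameters $D_k$ then tend to infinity.

**Theorem 3.1.** *There are numbers $\Lambda_m\to\infty$ with the following property. Consider an admissible sequence of models and sample sizes with $n_k/D_k\to\rho\in(1,\infty)$. Call a design for the $k$-th model stable if $\|M(\mu)\|\le\Lambda_{m_k}$.*

*(a) Any stable designs $\mu_k$ with at most $n_k$ support points satisfy*
$$\limsup_k\operatorname{eff}_p(\mu_k)\le E_p(\rho)\qquad\text{for all }p\in[-1,1).$$

*(b) If in addition $\operatorname{eff}_0(\mu_k)\to E_0(\rho)$, then $\nu_{\mu_k}\to\mathrm{MP}_\rho$ weakly.*

*(c) There are stable exact designs $\mu_k$ of size $n_k$ such that $\operatorname{eff}_p(\mu_k)\to E_p(\rho)$ for all $p\in[-1,1)$.*

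Every sequence with bounded information matrices, and in particular every sequence with bounded condition numbers, is eventually stable.

**Theorem 3.2.** *Consider an admissible sequence with $n_k/D_k\to\rho\in(1,\infty)$. Then*
$$\min_\mu\|M(\mu)\|\longrightarrow(1+\rho^{-1/2})^2,$$
*whether the minimum is taken over exact designs of size $n_k$ or over all designs with at most $n_k$ support points. If designs with at most $n_k$ support points have condition numbers at most $\varkappa$, then*
$$\rho\ge\Big(\frac{\varkappa+1}{\varkappa-1}\Big)^2 .$$

Both theorems rest on the following inequalities, which are proved in Section 4.

**Proposition 3.3.** *Let $\rho,\Lambda\ge1$. Along an admissible sequence, let $\mu_k$ have at most $\rho D_k$ support points and satisfy $\|M(\mu_k)\|\le\Lambda$. Then*
$$\limsup_k\int\psi_z\,d\nu_{\mu_k}\le q_\rho(z)\quad\text{for all }z>0,\qquad\text{and}\qquad\Lambda\ge(1+\rho^{-1/2})^2 .$$

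The designs in Theorem 3.1(c) come from two known devices: the halving argument of Nitzan, Olevskii and Ulanovskii (2016), and volume sampling as in Avron and Boutsidis (2013).

**Lemma 3.4.** *There are absolute constants $C,K_0$ such that, for $K\ge K_0$ and $D\le n\le KD$, some exact design $\mu$ of size $n$ satisfies $\|M(\mu)\|\le8K$ and*
$$\operatorname{eff}_{-1}(\mu)\ge\frac{1-CK^{-1/2}}{1+D^{-1/2}}\cdot\frac{n-D+1}n,\qquad
\operatorname{eff}_0(\mu)\ge\frac{1-CK^{-1/2}}{n}\Big(\frac{n!}{(2+\sqrt D)(n-D)!}\Big)^{1/D}.$$

*Proof.* Marcus, Spielman and Srivastava (2015, Corollary 1.5) proved that vectors with $\sum v_iv_i^*=I$ and $|v_i|^2\le\delta$ can be split into two classes, each with $\|\sum v_iv_i^*\|\le(2^{-1/2}+\sqrt\delta)^2$.

Consider an exact design of size $N>4KD$ with information matrix $M\succeq I/2$, and apply this result to $v_i=(NM)^{-1/2}\boldsymbol\phi(g_i)$. The sum of $\boldsymbol\phi\boldsymbol\phi^*$ over either class lies between the matrices $(\frac12\pm3\sqrt{D/N})NM$. Taking traces shows that the size of the class lies between $(\frac12\pm3\sqrt{D/N})N$. Its information matrix therefore lies between $(1\pm C'\sqrt{D/N})M$, for an absolute constant $C'$.

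By the law of large numbers we may start from a large design with $\|M-I\|\le K^{-1/2}$. We halve until $N\le4KD$. The errors are dominated by a geometric series, so the condition $M\succeq I/2$ persists. We obtain $N\in[KD,4KD]$ points for which $A=\sum_i\boldsymbol\phi(g_i)\boldsymbol\phi(g_i)^*$ satisfies $\|A/N-I\|\le CK^{-1/2}\le1/2$.

For an $n$-element set $J$ of indices, let $A_J$ be the corresponding partial sum. Then $\|A_J/n\|\le8K$. The Cauchy–Binet formula gives
$$\sum_J\det A_J=\binom{N-D}{n-D}\det A,\qquad\sum_J\operatorname{tr}\operatorname{adj}A_J=\binom{N-D+1}{n-D+1}\operatorname{tr}\operatorname{adj}A .$$
Choose $J$ with probability proportional to $\det A_J$. Then
$$\mathbf E\operatorname{tr}A_J^{-1}\le\frac{N}{n-D+1}\operatorname{tr}A^{-1},\qquad\mathbf E\frac1{\det A_J}\le\frac{N^D(n-D)!}{n!\,\det A}.$$
By Markov's inequality, with positive probability the two variables exceed these bounds by factors of at most $1+D^{-1/2}$ and $2+\sqrt D$, respectively. Such a set $J$ gives the required design. ∎

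*Proof of Theorem 3.1.* Fix an integer $j$. In all sufficiently large dimensions, say $m\ge m^{(j)}$, and for $\lambda\ge\lambda^*(G)$, we have
$$\int\psi_z\,d\nu_\mu\le q_\rho(z)+1/j$$
whenever $1\le\rho\le j$, $1/j\le z\le j$, $\|M(\mu)\|\le j$, and $\mu$ has at most $\rho D$ support points. Otherwise a sequence of counterexamples, along which $\rho$ and $z$ converge, would contradict Proposition 3.3 and the continuity of $q_\rho(z)$. Take $m^{(j)}$ strictly increasing and put $\Lambda_m=j$ for $m^{(j)}\le m<m^{(j+1)}$.

Let $\mu_k$ be as in (a). The measures $\nu_{\mu_k}$ have mean one and are therefore tight. Every subsequential limit $\nu$ satisfies
$$\int\psi_z\,d\nu\le q_\rho(z)\qquad(z>0). \tag{3.1}$$
With positive constants $c_p$,
$$x^p=c_p\int_0^\infty\psi_z(x)z^{p-1}dz\quad(0<p<1),\qquad x^p=c_p\int_0^\infty(1-\psi_z(x))z^{p-1}dz\quad(-1<p<0),$$
and
$$\frac1x=\sup_{z>0}\frac{1-\psi_z(x)}z,\qquad\log x=\int_0^\infty\big(\psi_z(x)-\psi_z(1)\big)\frac{dz}z .$$
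Thus the $p$-th power mean of $\nu$ is at most $E_p(\rho)$. For $p<1$, power means are upper semicontinuous along weakly convergent sequences with bounded first moments. This proves (a).

In case (b), $\nu$ and $\mathrm{MP}_\rho$ have the same geometric mean. The formula for $\log x$ then forces equality in (3.1) for all $z$. The two measures have the same Stieltjes transform, so they coincide.

For (c), apply Lemma 3.4 with $K=\Lambda_{m_k}/8$. Together with (a), it gives the assertion for $p=-1$ and $p=0$. By (b), $\nu_{\mu_k}\to\mathrm{MP}_\rho$. The moments of orders $1$ and $-1$ are bounded, so all moments of intermediate order converge. ∎

*Proof of Theorem 3.2.* The lower bound for the norm is contained in Proposition 3.3. For the upper bound we use Theorem 1.4 of Marcus, Spielman and Srivastava (2015). It states that independent, finitely supported random vectors with $\sum\mathbf Ev_iv_i^*=I$ and $\mathbf E|v_i|^2\le\delta$ satisfy $\|\sum v_iv_i^*\|\le(1+\sqrt\delta)^2$ with positive probability. Take $v_i=n^{-1/2}\boldsymbol\phi(g_i)$ and $\delta=D/n$, where the $g_i$ are drawn from a finitely supported design with $M=I$. Such a design exists by Carathéodory's theorem.

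If the condition numbers are at most $\varkappa$, then $\|M\|\le\varkappa$, since $\operatorname{tr}M=D$. The smallest eigenvalue is at most $\operatorname{eff}_{-1}$, so Theorem 3.1(a) gives $\varkappa\ge(1+\rho^{-1/2})^2/(1-1/\rho)$. This is equivalent to the last assertion. ∎

**Remark 3.5.** For $\rho=1$ and $n_k\ge D_k$, the same proof gives Theorem 3.1 for $0\le p<1$. In particular, the best $D$-efficiency of a stable saturated design tends to $1/\mathrm e$.

**Remark 3.6.** The group structure enters only through the existence of a transitive group of isometries. The results therefore hold for compact connected homogeneous Riemannian manifolds, including spheres and Grassmannians.

## 4. Flat designs and the Marchenko–Pastur bound

At high resolution, the model looks locally like trigonometric regression with frequencies in a ball. The classical derivation of the Marchenko–Pastur equation removes one vector and uses its independence from the others. We have no independence. Instead we fix one frequency and move the ball away from it. In dimension $m$, a displacement of order $1/m$ changes little of the ball, but it greatly enlarges the region over which the fixed frequency is averaged.

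Translations of the spectrum, and traces per unit volume, are also used in the study of exponential Riesz bases; see Kozma, Nitzan and Olevskii (2023), Huang (2026b), and the work of Wan and of Ortega-Cerdà discussed there.

### 4.1. Flat designs

Let $B$ be the unit ball of $\mathbb R^m$, and normalize Lebesgue measure so that $B$ has mass one. A *flat design* consists of a lattice $\Gamma\subset\mathbb R^m$, points $x_1,\dots,x_n\in\mathbb R^m$, and weights $w_j\ge0$ with sum one. Write $1/N$ for the covolume of $\Gamma$, so that a translate of $B$ contains $N$ lattice points on average. Put
$$U_\eta=\operatorname{diag}(\mathrm e^{\mathrm i\eta\cdot x_j}),\qquad\mathbf e=(\sqrt{w_j})_{j\le n},\qquad\mathbf e_\eta=U_\eta\mathbf e .$$

A *field* is a bounded measurable map $c\mapsto X_c$ from $\mathbb R^m$ to $\mathbb C^{n\times n}$ with $X_{c+\eta}=U_\eta X_cU_\eta^*$ for $\eta\in\Gamma$. Fields form an algebra with norm $\|X\|=\sup_c\|X_c\|$ and positive trace
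$$\tau(X)=\int_{\mathbb R^m/\Gamma}\operatorname{tr}X_c\,dc,\qquad\tau(I)=n/N .$$
We write $\|X\|_2^2=\tau(X^*X)$. For a bounded, rapidly decreasing radial function $h\ge0$, define the field
$$W_c[h]=\sum_{\eta\in\Gamma}h(\eta-c)\,\mathbf e_\eta\mathbf e_\eta^* .$$
The nonzero eigenvalues of $W_c[1_B]$ are those of the information matrix for the frequencies in $\Gamma\cap(B+c)$.

Inner products are linear in the second argument. Since $\langle\mathbf e_\eta,X_c\mathbf e_\eta\rangle=\langle\mathbf e,X_{c-\eta}\mathbf e\rangle$, unfolding the integral gives
$$\tau(XW[h])=\int_{\mathbb R^m}h(c)\langle\mathbf e,X_c\mathbf e\rangle\,dc. \tag{4.1}$$

**Proposition 4.1.** *Let $\rho\ge1$. Consider flat designs with $m\to\infty$, $n/N\le\rho$ and $\|W[1_B]\|\le\Lambda$. Then $\limsup\tau(\psi_z(W[1_B]))\le q_\rho(z)$ for all $z>0$, and $\Lambda\ge(1+\rho^{-1/2})^2$.*

The following comparison is proved in Appendix A.

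**Lemma 4.2.** *Fix $G$, numbers $\rho,\Lambda\ge1$, and $\varepsilon>0$. For all sufficiently large $\lambda$ the following holds. If $\mu$ has $n\le\rho D$ support points and $\|M(\mu)\|\le\Lambda$, then there is a flat design of dimension $m$ with at most $n$ points such that*
$$|N/D-1|\le\varepsilon,\qquad\|W[1_B]\|\le\|M(\mu)\|+\varepsilon,\qquad\Big|\tau(\psi(W[1_B]))-\int\psi\,d\nu_\mu\Big|\le\varepsilon$$
*for every $1$-Lipschitz function $\psi$ with $\psi(0)=0$.*

We choose $\lambda^*(G)$ so that, for $\lambda\ge\lambda^*(G)$, the lemma holds with $\rho=\Lambda=m$ and $\varepsilon=1/m$, and so that $D\ge m$. Proposition 3.3 then follows from Proposition 4.1, applied with slightly larger $\rho$ and $\Lambda$.

The rest of this section proves Proposition 4.1. We usually suppress the index $k$ of the sequence. It suffices to prove the assertions along a further subsequence of any given subsequence.

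### 4.2. Slowly varying fields

Let $\gamma_s$ be the density of $a\sim\mathcal N(0,sm^{-2}I_m)$, and put $(P_sX)_c=\mathbf EX_{c+a}$. The maps $P_s$ preserve positivity, $I$ and $\tau$. They form a semigroup of self-adjoint contractions for $\|\cdot\|_2$, and $P_sW[h]=W[h*\gamma_s]$.

A uniformly bounded sequence of fields $t$ is *slow* if, for all fixed $K$ and $s$,
$$\sup_{|c-c'|\le K/m}\|t_c-t_{c'}\|\to0,\qquad\mathbf E_{a\sim\gamma_s}\|t_{\cdot+a}-t\|_2^2\to0. \tag{4.2}$$
Both conditions are preserved by sums, products, adjoints and uniform limits. Slow sequences thus form a unital $C^*$-algebra, and continuous functions of Hermitian slow sequences are slow.

**Lemma 4.3.** *Let $X$ be a uniformly bounded sequence of Hermitian fields. Along a subsequence there are $s_k\to\infty$ such that $\bar X=P_{s_k}X$ is slow,*
$$\lim_{s\to\infty}\limsup_k\|P_sX-\bar X\|_2=0, \tag{4.3}$$
*where $s$ runs through the integers, and $\tau(tX)-\tau(t\bar X)\to0$ for every slow $t$.*

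*Proof.* The functions $f_k(s)=\tau(XP_sX)$ are uniformly bounded, nonnegative and nonincreasing. Along a subsequence they converge at every integer $s$ to some $f(s)$, which decreases to a limit $f(\infty)$. Choose $s_k\to\infty$ so slowly that $f_k(2s_k)\to f(\infty)$. By monotonicity, $f_k(s+s_k)\to f(\infty)$ for fixed $s$. Hence
$$\|P_sX-\bar X\|_2^2=f_k(2s)-2f_k(s+s_k)+f_k(2s_k)\to f(2s)-f(\infty),$$
which gives (4.3).

The $L^1$-distance between shifted Gaussian densities gives $\|\bar X_c-\bar X_{c'}\|\le\|X\|\,m|c-c'|/\sqrt{s_k}$. The spectral theorem gives
$$\mathbf E_{a\sim\gamma_s}\|\bar X_{\cdot+a}-\bar X\|_2^2=2\big(f_k(2s_k)-f_k(2s_k+s)\big)\le\|X\|_2^2\,s/s_k .$$
So $\bar X$ is slow. The last assertion follows from (4.2), (4.3) and
$$|\tau(tX)-\tau(t\bar X)|\le\|t-P_st\|_2\|X\|_2+\|t\|_2\|P_sX-\bar X\|_2 .\qquad∎$$

### 4.3. Moving the ball

Fix $\delta>0$. Let $\beta:\mathbb R\to[0,1]$ equal one on $(-\infty,-2\delta]$, vanish on $[-\delta,\infty)$, and be linear in between. With $\ell(\xi)=\frac m2(|\xi|^2-1)$, put
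$$W=W[\beta(\ell)],\qquad W^T=W[\beta(\ell+T)]\quad(T>0).$$
These fields lie between $0$ and $\Lambda I$, and they are Lipschitz in $c$ with constant $2\Lambda m/\delta$. By (4.1),
$$\tau(W^T)\le(1-2T/m)_+^{m/2}\le\mathrm e^{-T}. \tag{4.4}$$

Let $F$ be one of the functions $F(x)=(z+x)^{-1}$ with $z>0$, or $F(x)=(\zeta-x)^{-1}$ with $\zeta>\Lambda$. Put $R=F(W)$. Pass to a subsequence on which Lemma 4.3 provides $\bar W$ and $r=\bar R$. The field $r$ is bounded above and below by positive constants.

Fix a free ultrafilter on this subsequence. From now on, $\tau$ denotes the limit of the traces along it. Let $\mathcal H$ be the Hilbert space ultraproduct of the spaces $L^2(\mathbb S^{m-1};\mathbb C^n)$, taken with the uniform probability measure. Its vectors are represented by bounded sequences, and its inner product is the limit of the inner products. The constant functions $\mathbf e$ define a unit vector $\mathbf e\in\mathcal H$.

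For $\kappa\in\mathbb R$, a uniformly bounded sequence of fields $X$ defines an operator $X(\kappa)$ on $\mathcal H$, namely multiplication by
$$\omega\mapsto X_{(1+\kappa/m)\omega},\qquad\omega\in\mathbb S^{m-1}.$$
For slow $t$, this operator does not depend on $\kappa$, and we denote it by $t$.

Under the measure $\beta(\ell(c))\,dc$, the distribution of $m(|c|-1)$ converges weakly to
$$\pi_0(d\kappa)=\beta(\kappa)\mathrm e^\kappa d\kappa,\qquad\text{of mass }\alpha\in[\mathrm e^{-2\delta},1].$$
Since $\ell(c+a)=\ell(c)+m\,c\cdot a+\frac m2|a|^2$, the corresponding limit for the density $\beta(\ell)*\gamma_s$ is $\pi_s=\pi_0*\mathcal N(s/2,s)$. All the mass of $\pi_s$ moves to $+\infty$ as $s\to\infty$. Taking limits in (4.1) gives
$$\tau(X\,P_sW)=\int\langle\mathbf e,X(\kappa)\mathbf e\rangle\,\pi_s(d\kappa),\qquad s\ge0, \tag{4.5}$$
whenever $X$ is a product of $R$, $W^T$ and slow fields. Indeed, the integrands are then uniformly bounded and asymptotically equicontinuous in $\kappa$.

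Put $H=\bar W/\alpha$, so that $H\succeq0$ and $\tau(H)=1$. The next lemma is our substitute for independence.

**Lemma 4.4.** *There is an operator $0\preceq S\preceq\Lambda I$ on $\mathcal H$ such that*
$$W(\kappa)\succeq S+\beta(\kappa)\,\mathbf e\mathbf e^*\qquad\text{for all }\kappa\in\mathbb R, \tag{4.6}$$
*and, for all slow $t,t'$,*
$$\langle t'\mathbf e,F(S)t\mathbf e\rangle=\tau(t'^*rtH). \tag{4.7}$$

*Proof.* **Step 1: splitting the frequencies by angle.** For $\eta\in\Gamma$ and $\omega\in\mathbb S^{m-1}$, put $u=\ell(\eta-\omega)$ and $\theta=\omega\cdot(\omega-\eta)$. Then
$$\ell\big(\eta-(1+\kappa/m)\omega\big)=u+\kappa\theta+\kappa^2/(2m).$$
For fixed $\kappa$ and large $m$, the frequencies with $u+\kappa\theta\le-\delta$ lie in a translate of $B$. The sum of $\mathbf e_\eta\mathbf e_\eta^*$ over them is therefore at most $\Lambda I$. It follows that the term $\kappa^2/(2m)$ disappears in the limit, and $W(\kappa)$ is represented by
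$$\sum_\eta\beta(u+\kappa\theta)\,\mathbf e_\eta\mathbf e_\eta^* .$$
The same holds for $W^T(\kappa)$ with coefficients $\beta(u+\kappa\theta+T)$.

For $0<\varepsilon<1$, split the sum according to whether $|\theta|\le\varepsilon$, $\theta>\varepsilon$ or $\theta<-\varepsilon$:
$$W(\kappa)=S_\varepsilon(\kappa)+C_\varepsilon^+(\kappa)+C_\varepsilon^-(\kappa).$$
These positive operators are monotone in $\varepsilon$. As $\varepsilon\downarrow0$, they converge strongly to limits $S(\kappa)$ and $C^\pm(\kappa)$. Since
$$\|S_\varepsilon(\kappa)-S_\varepsilon(\kappa')\|\le2\Lambda\varepsilon|\kappa-\kappa'|/\delta,$$
the operator $S=S(\kappa)$ does not depend on $\kappa$.

The frequency $\eta=0$ has $u=0$ and $\theta=1$. It contributes to $C^+_\varepsilon(\kappa)$ the operator of pointwise multiplication by $\beta(\kappa)\mathbf e\mathbf e^*$. By Jensen's inequality, this dominates the corresponding rank-one operator on $\mathcal H$. This proves (4.6).

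**Step 2: letting $\kappa\to\infty$.** The operators $C^+_\varepsilon(\kappa)$ and $C^+(\kappa)$ decrease with $\kappa$, while $C^-_\varepsilon(\kappa)$ and $C^-(\kappa)$ increase. All are bounded by $\Lambda I$, so they have strong limits, which we denote by the argument $\infty$. Hence
$$W(\kappa)\to S+C\quad\text{strongly},\qquad C=C^+(\infty)+C^-(\infty).$$
Moreover, $C^\pm_\varepsilon(\infty)\to C^\pm(\infty)$ strongly as $\varepsilon\downarrow0$. For the minus sign, this is an interchange of two increasing limits. For the plus sign, it follows from
$$0\preceq C^+(\kappa)-C^+_\varepsilon(\kappa)\preceq C^+(0)-C^+_\varepsilon(0)\qquad(\kappa\ge0).$$

Since $\beta$ is nonincreasing, comparison of coefficients gives
$$W^T(\kappa)\succeq C_\varepsilon^+(\kappa+T/\varepsilon)+C_\varepsilon^-(\kappa-T/\varepsilon).$$
Let $t$ be slow and put $v_\kappa=R(\kappa)t\mathbf e$. These vectors converge to $v=F(S+C)t\mathbf e$. Letting first $\kappa\to\infty$ and then $\varepsilon\downarrow0$, we obtain
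$$\liminf_{\kappa\to\infty}\langle v_\kappa,W^T(\kappa)v_\kappa\rangle\ge\langle v,Cv\rangle\qquad\text{for every }T. \tag{4.8}$$

**Step 3: the operator $C$ annihilates $v$.** By (4.5), (4.4) and $P_sW\preceq\Lambda I$,
$$\int\langle v_\kappa,W^T(\kappa)v_\kappa\rangle\,\pi_s(d\kappa)=\tau(t^*RW^TRt\,P_sW)\le\Lambda\sup_k\|Rt\|^2\,\mathrm e^{-T}.$$
Let $s\to\infty$, use (4.8), and then let $T\to\infty$. This gives $\langle v,Cv\rangle=0$, so $Cv=0$. The linear equation defining $v$ now shows that $v=F(S)t\mathbf e$.

Finally, by (4.5) and Lemma 4.3,
$$\alpha\langle t'\mathbf e,v\rangle=\lim_{s\to\infty}\tau(t'^*Rt\,P_sW)=\tau(t'^*Rt\bar W)=\tau(t'^*rt\bar W).$$
The last equality holds because $t\bar Wt'^*$ is slow. This is (4.7). ∎

### 4.4. Proof of Proposition 4.1

**The resolvent inequality.** Take $F(x)=(z+x)^{-1}$. Put $x_\kappa=R(\kappa)\mathbf e$, $f(\kappa)=\langle\mathbf e,x_\kappa\rangle$ and
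$$q=\tau(\psi_z(W))=\tau(RW)=\int f\,d\pi_0 .$$
By (4.6), $\langle x_\kappa,(z+S)x_\kappa\rangle\le f(\kappa)-\beta(\kappa)f(\kappa)^2$. Since $\mathrm e^\kappa d\kappa$ is a probability measure on $(-\infty,0)$, Jensen's inequality gives
$$\int\langle x_\kappa,(z+S)x_\kappa\rangle\,d\pi_0\le q-\int(\beta f)^2\mathrm e^\kappa d\kappa\le q-q^2 .$$
In particular, $q\le1$.

Let $b=I-zr$. This field is slow, its spectrum lies in $[0,\Lambda/(\Lambda+z)]$, and $\tau(b)=q$. For slow $t$, the identity $WR=I-zR$ and Lemma 4.3 give
$$\int\langle x_\kappa,t\mathbf e\rangle\,d\pi_0=\tau(RtW)=\tau(tb).$$
The Cauchy–Schwarz inequality for the form $z+S$, together with (4.7) and $\alpha\le1$, now yields
$$|\tau(tb)|^2\le(q-q^2)\,\tau(t^*rtH).$$

Choose $t=r^{-1}b(H+\varepsilon)^{-1}$, and put $Y=\tau(b^2r^{-1}(H+\varepsilon)^{-1})$. Then $\tau(tb)=Y$ and $\tau(t^*rtH)\le Y$. Hence $Y\le q-q^2$. Another application of the Cauchy–Schwarz inequality gives
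$$\tau(br^{-1/2})^2\le Y\,\tau(H+\varepsilon)\le(q-q^2)(1+\varepsilon\rho).$$
On the other hand, $br^{-1/2}=\sqrt z\,b(I-b)^{-1/2}$ is a convex function of $b$. Jensen's inequality and $\tau(I)\le\rho$ give
$$\tau(br^{-1/2})^2\ge\frac{zq^2}{1-q/\rho}.$$
Letting $\varepsilon\to0$, we obtain $zq\le(1-q)(1-q/\rho)$. By (2.1), this means $q\le q_\rho(z)$.

Finally, $W[1_B]-W$ is positive with trace $1-\alpha\le2\delta$, and $\psi_z$ is Lipschitz with constant $1/z$. Thus $\tau(\psi_z(W[1_B]))\le q_\rho(z)+2\delta/z$, where $\delta$ is arbitrary.

**The norm inequality.** Take $F(x)=(\zeta-x)^{-1}$ with $\zeta>\Lambda$. For a number $a>0$, put
$$t=r^{-1/2}H^{1/2},\qquad y=t\mathbf e,\qquad x=aF(S)r^{-1/2}\mathbf e,\qquad A=\tau(r^{1/2}H).$$
By (4.7) and Jensen's inequality,
$$\langle y,x\rangle=a\,\tau(H^{3/2})\ge a\rho^{-1/2},\qquad\langle x,(\zeta-S)x\rangle=a^2,\qquad\langle\mathbf e,x\rangle=aA .$$
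The operator $\zeta-W(\kappa)$ is positive, so (4.6) gives
$$\langle y,R(\kappa)y\rangle\ge2\langle y,x\rangle-\langle x,(\zeta-W(\kappa))x\rangle\ge2a\rho^{-1/2}-a^2+\beta(\kappa)a^2A^2 .$$
Integration against $\pi_0$ yields
$$\tau(t^*RtW)\ge\mathrm e^{-2\delta}\big(2a\rho^{-1/2}+a^2A^2\big)-a^2. \tag{4.9}$$

For an upper bound, use $W=\zeta-R^{-1}$ and $\tau(t^*Rt)=\tau(t^*rt)=1$. Since $\|X\|_2^2\ge|\tau(X^2)|$ for every $X$,
$$\tau(t^*RtW)=\zeta-\|R^{1/2}tR^{-1/2}\|_2^2\le\zeta-\tau(t^2).$$
Two applications of the Cauchy–Schwarz inequality give
$$\tau(t^2)=\|H^{1/4}r^{-1/2}H^{1/4}\|_2^2\ge\tau(r^{-1/2}H)^2\ge A^{-2}.$$
Combining these bounds with (4.9) and $A^{-2}+a^2A^2\ge2a$, we find
$$\zeta\ge2a\,\mathrm e^{-2\delta}(1+\rho^{-1/2})-a^2 .$$
Maximize over $a$, and let $\delta\to0$ and $\zeta\downarrow\Lambda$. This gives $\Lambda\ge(1+\rho^{-1/2})^2$. ∎

## 5. Examples

### 5.1. Classical groups

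The theorems apply to $\mathrm{SU}(k)$, $\mathrm{SO}(k)$ and $\mathrm{Sp}(k)$ as $k\to\infty$. They also apply to $\mathrm{SO}(3)^k$, which describes the orientations of $k$ rigid bodies. The limits are the same in all these cases.

| $n/D$ | 1.25 | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| best stable $A$-efficiency | 0.200 | 0.333 | 0.500 | 0.750 | 0.900 |
| best stable $D$-efficiency | 0.550 | 0.637 | 0.736 | 0.872 | 0.950 |
| smallest norm of $M$ | 3.589 | 3.300 | 2.914 | 2.250 | 1.732 |

These are also the limiting values for an $n\times D$ design matrix with independent Gaussian entries. For instance, a stable design needs ten observations per parameter to reach an $A$-efficiency of $90\%$.

### 5.2. Tori

On $\mathbb T^m$, the model consists of the characters with frequencies $j\in\mathbb Z^m$ in a Euclidean ball. The shape of this set is essential. For the cube $\max_i|j_i|\le L$, the product grid has $n=D$ points and efficiency one in every dimension. For the ball, Remark 3.5 limits the $D$-efficiency of stable saturated designs to $1/\mathrm e$ in the limit.

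### 5.3. Limits of the method

The proof gives no rate of convergence, and hence no numerical bound for a fixed group such as $\mathrm{SO}(3)$. Stability is used in an essential way in Step 2 of Lemma 4.4, where it bounds the increasing operators $C^-(\kappa)$.

For $p<-1$ we obtain only the upper bound $1-1/\rho$. In particular, we have not determined the best $E$-efficiency. Over all exact designs it is asymptotically at least $(1-\rho^{-1/2})^2$, by Lau, Wang and Zhou (2024), and we conjecture that this is its limit.

## Appendix A. Proof of Lemma 4.2

The argument uses the local Euclidean limit of the spectral kernel; compare Huang (2026a).

### A.1. Kernel estimates

Let $L=\sqrt\lambda$, and let $d$ be the Riemannian distance. Fix a small $\vartheta>0$ and a smooth radial function $\chi$ with $1_{(1-\vartheta)B}\le\chi\le1_B$. We regard radial functions also as functions of the radius. If $\lambda_{(i)}$ is the eigenvalue of $\phi_i$, put
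$$K(g,h)=\frac1D\sum_i\chi\big(\sqrt{\lambda_{(i)}}/L\big)\phi_i(g)\overline{\phi_i(h)},\qquad k(x)=\int\chi(\xi)\mathrm e^{\mathrm i\xi\cdot x}d\xi .$$
Here $d\xi$ is normalized as in Section 4.1, whereas $\operatorname{vol}$ will denote ordinary volume.

We use Weyl's law and the semiclassical functional calculus (Zworski, 2012, Section 14.3). By the latter, $\chi(\sqrt{-\Delta_G}/L)$ is a pseudodifferential operator of order $-\infty$ with principal symbol $\chi$. Consequently, as $L\to\infty$,
$$D\sim N_0:=\operatorname{vol}(G)\operatorname{vol}(B)(L/2\pi)^m,$$
and
$$|K(g,h)|\le C(1+Ld(g,h))^{-m-1},\qquad\sup_{g,h}|K(g,h)-k(Ld(g,h))|\to0. \tag{A.1}$$
Constants $C$ may depend on $G$, $\chi$ and $\Lambda$. Constants in $O(\vartheta)$ depend only on $m$, $\rho$ and $\Lambda$.

Let $\mu=\sum w_j\delta_{g_j}$. The $n\times n$ matrix
$$A_0=\big(\sqrt{w_iw_j}\,\boldsymbol\phi(g_i)^\top\overline{\boldsymbol\phi(g_j)}\big)_{i,j}$$
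has the same nonzero eigenvalues as $M(\mu)$. The matrix $A_1=(D\sqrt{w_iw_j}K(g_i,g_j))_{i,j}$ satisfies $0\preceq A_1\preceq A_0$, and $\operatorname{tr}(A_0-A_1)=O(\vartheta)D$ for large $L$.

By (A.1), there is $r_0>0$ such that $K(g,h)\ge1/2$ when $Ld(g,h)\le2r_0$ and $L$ is large. Let $V$ be a ball of radius $r_0/L$. Testing $A_1\preceq\Lambda I$ on the vector $(\sqrt{w_j}1_V(g_j))_j$ gives $\mu(V)\le2\Lambda/D$. Covering dyadic annuli by such balls, we obtain
$$\sup_g\;D\sum_{j:\,Ld(g,g_j)\ge Q}w_j\,(1+Ld(g,g_j))^{-m-1}\le\frac C{1+Q}\qquad(Q\ge0). \tag{A.2}$$

### A.2. Passage to a torus

Fix $\vartheta'>0$, to be chosen after $\chi$. Using finitely many small normal charts, choose disjoint compact subsets of $G$ with total Haar measure between $1-\vartheta$ and $1-\vartheta/2$, each $(1+\vartheta')$-bi-Lipschitz to a Euclidean cube of one common side length. If $\vartheta'$ and this side length are small enough, the cubes can be placed disjointly in the interior of a cube of volume $\operatorname{vol}(G)$. Let $\Gamma_0$ be the cubic lattice having this large cube as a fundamental domain. None of these choices depends on $L$ or $\mu$.

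Translating $\mu$ does not change the spectrum of $M(\mu)$. By averaging over translations, we may assume that the chosen subsets have $\mu$-mass at least $1-\vartheta$. Delete the other design points, and let $A_2$ be the resulting principal submatrix of $A_1$. The trace decreases by $O(\vartheta)D$.

Map the remaining points into the cubes and multiply by $L$, obtaining points $x_j\in\mathbb R^m$. For $c\in\mathbb R^m$, define
$$A_3(c)=\Big(D\sqrt{w_iw_j}\sum_{v\in L\Gamma_0}\mathrm e^{\mathrm ic\cdot v}k(x_i-x_j+v)\Big)_{i,j}.$$
By the Schur test, a Hermitian matrix with entries $D\sqrt{w_iw_j}E_{ij}$ has norm at most $\max_iD\sum_jw_j|E_{ij}|$. We apply this to $A_3(c)-A_2$.

- Terms with $v\ne0$, and pairs from different cubes, have $|E_{ij}|$ of order $L^{-m-1}$. Their contribution tends to zero.
- Pairs in one cube with $Ld(g_i,g_j)\ge Q$ contribute at most $C/Q$, by (A.1), (A.2) and the rapid decay of $k$.
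- The remaining pairs contribute at most $C(1+Q)^{m+1}(\vartheta'Q+o(1))$, by (A.1) and (A.2).

Choose $Q$ large, then $\vartheta'$ small, and then $L$ large. We obtain $\|A_3(c)-A_2\|\le\vartheta$, uniformly in $c$ and $\mu$.

Let $\Gamma'=2\pi(L\Gamma_0)^*$ and $\tilde{\mathbf e}_\eta=(\sqrt{w_j}\mathrm e^{\mathrm i\eta\cdot x_j})_j$. By Poisson summation, $A_3(c)$ is unitarily equivalent to
$$\frac D{N_0}\sum_{\eta\in\Gamma'}\chi(\eta-c)\,\tilde{\mathbf e}_\eta\tilde{\mathbf e}_\eta^* .$$
Replace $\chi$ by $1_{(1-\vartheta)B}$. This decreases the matrix, and it decreases the trace, averaged over $c\in\mathbb R^m/\Gamma'$, by $O(\vartheta)D$.

Finally, divide the frequencies by $1-\vartheta$, multiply the points by $1-\vartheta$, renormalize the weights, and drop the factor $D/N_0$. These operations multiply the matrix by $1+O(\vartheta)$. The result is $W[1_B]$ for a flat design with $N=(1-\vartheta)^mN_0$.

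Each step increases the norm by at most $O(\vartheta)$. Each step also changes the ordered list of eigenvalues, padded with zeros, by $O(\vartheta)D$ in $\ell^1$, on average over $c$. For the monotone steps this distance equals the loss of trace, and for the passage from $A_2$ to $A_3(c)$ it is at most $n\vartheta$. Choosing $\vartheta$ small enough proves the lemma. ∎
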